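# Bounded Solutions, Whitehead Torsion and the Stability of Symmetric Linear Complementarity Problems with Auxiliary Variables

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Equivalent characterizations of stable solvability are given for the linear complementarity problem $Mx+q\ge 0$, $x\ge 0$, $x^T(Mx+q)=0$, where $M$ is any symmetric $n\times n$ real matrix and $q$ is any $n$-vector. Stability means here that a solution survives when a function with a small gradient is added to the underlying quadratic objective. The function may depend on auxiliary variables, of which $n+5$ suffice. The problem is stable if and only if its solution set has a bounded component near which the inclusion of the sublevel set just below the component into the sublevel set just above it is not a simple homotopy equivalence. No copositivity or nondegeneracy is assumed, and the solution set may be infinite or unbounded. For symmetric copositive plus matrices the criterion reduces to the known one, that the solution set be nonempty and bounded. In general the word "simple" cannot be deleted: there are problems with integer data which are stable only because a Whitehead torsion is nonzero. An example shows that the auxiliary variables cannot be omitted.

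## 1. Introduction

The aim of this paper is to determine when the linear complementarity problem

$$Mx+q\ge 0,\quad x\ge 0,\quad x^T(Mx+q)=0 \tag{1}$$

with a symmetric matrix $M$ remains solvable under small perturbations which preserve its variational character and may involve auxiliary variables. The solution set $\bar S(M,q)$ of (1) is the set of stationary points on $R^n_+$ of

$$f(x)=\tfrac12x^TMx+q^Tx. \tag{2}$$

Robinson [20] for positive semidefinite $M$, and Doverspike [6] and Mangasarian [15] for copositive plus $M$, showed that solvability survives all small changes of the data exactly when $\bar S(M,q)$ is nonempty and bounded. The symmetric case is singled out in [15, Corollary 4]. For general matrices boundedness is not enough, as $M=-1$, $q=0$ shows. Degree theory supplies a sufficient condition, a nonzero index, for which see Ha [11] and Gowda and Pang [9]. The index is a complete invariant for fixed point sets of continuous maps of manifolds, by O'Neill [18], and for equilibria of games once redundant strategies are admitted, by Govindan and Wilson [8]. For gradient perturbations, the critical groups of Gromoll and Meyer [10,2] give a finer sufficient condition. We shall see that neither these groups nor any other homotopy invariant of the local pair of sublevel sets can give a necessary and sufficient condition for (1), and we shall find one that does.

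The set $\bar S(M,q)$ is a finite union of polyhedra, and the derivative of $f$ along any segment in it vanishes. Hence it has finitely many connected components, and $f$ is constant on each. Let $C$ be a bounded component, written as a union of polytopes $C_j$, and let $c$ be the value of $f$ on $C$. Put $r(x)=\prod_j\operatorname{dist}(x,C_j)^2$ and

$$X(t,\delta)=\{x\ge0\mid r(x)\le t,\ f(x)\le c+\delta\}. \tag{3}$$

We call $C$ *inessential* if the inclusion

$$X(t,-\delta)\subset X(t,\delta),\qquad 0<\delta\ll t\ll1, \tag{4}$$

is a simple homotopy equivalence, and *essential* otherwise. A map of finite complexes is a simple homotopy equivalence if it is homotopic to a composition of elementary collapses and expansions. A homotopy equivalence of connected complexes is simple exactly when its Whitehead torsion, an element of the Whitehead group of the fundamental group, is zero [4,16]. Our principal result, Theorem 2, is the equivalence

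$$\left.\begin{array}{l}(1)\text{ is solvable under all small gradient}\\ \text{perturbations with auxiliary variables}\end{array}\right\}\ \overset{M=M^T}{\Longleftrightarrow}\ \left\{\begin{array}{l}\bar S(M,q)\text{ has a bounded}\\ \text{essential component.}\end{array}\right. \tag{5}$$

Theorem 2 also shows that the perturbed problems then have solutions in a fixed ball. Corollary 1 recovers the boundedness criterion of [15] for symmetric copositive plus matrices. Theorem 3 shows that deciding whether (4) is simple contains the same question for every subcomplex of a finite connected complex. It leads to Example 1, a stable problem whose only bounded component is invisible to homotopy theory. Torsion cannot occur at an isolated solution, so this phenomenon belongs to the bounded, nonunique solutions which are the subject of [15]. Example 2 shows that without auxiliary variables, and in particular for perturbations of $M$ and $q$ alone, the right side of (5) is sufficient but not necessary. Nothing is claimed for nonsymmetric $M$.

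The topological results which we use are collected in Theorem 1. Several of our devices are also classical. Torsion as an obstruction to cancelling critical points, with or without auxiliary variables, is familiar in differential and symplectic topology [13,16,7]. King [14] studied how few critical points an approximation to an isolated singularity can have. Lemma 2 is a curve selection argument of the kind used by Milnor [17], and pushing critical points to infinity is standard for open manifolds, see [19]. Here these devices must work in the presence of constraints, along degenerate and possibly unbounded solution sets, and with a uniformly small change of the gradient.

We close this section with the notation. The norm is Euclidean and $e$ is a vector of ones. Polyhedra are closed and convex, and polytopes are nonempty bounded polyhedra. A vector $v$ is a *feasible direction* at a point $x$ of a polyhedron $P$ if $x+\lambda v\in P$ for small $\lambda>0$. It is then feasible at all nearby points of $P$. It *decreases* a function $\varphi$ if $\nabla\varphi(x)^Tv<0$. The point $x$ is *stationary* if no feasible direction decreases $\varphi$, and *critical* if $\nabla\varphi(x)=0$. "Simple" abbreviates "a simple homotopy equivalence", understood componentwise. The range $0<\delta\ll t\ll1$ means every sufficiently small $t>0$ and, given $t$, every sufficiently small $\delta>0$. Basic facts on semialgebraic sets are taken from [1]. In particular compact semialgebraic sets are triangulable, and by Hardt's theorem the pair (4) has a single homeomorphism type in this range.

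## 2. Principal Results

We first state the known results on which the proofs rest.

**Theorem 1**

(a) [4] If two of the maps $\alpha$, $\beta$, $\beta\circ\alpha$ are simple, so is the third. If $A$ and $B$ are compact semialgebraic sets and $A\cap B\subset A$ is simple, so is $B\subset A\cup B$. Both statements also hold for homotopy equivalences.

(b) [3] A continuous surjection between compact triangulable spaces is simple if each fiber is homeomorphic to a compact convex set. In particular, homeomorphisms are simple.

(c) If $\varphi$ is a continuous semialgebraic function on a compact semialgebraic set, then $\{\varphi\le0\}\subset\{\varphi\le\delta\}$ is simple for small $\delta>0$. Indeed $\varphi$ is piecewise affine in some triangulation [5, Chapter 4], and the larger set then collapses to the smaller.

(d) (Relative $s$-cobordism theorem, see [13,16].) Let $W$ be a compact smooth manifold with corners, of dimension at least six, with boundary $V_-\cup\Sigma\cup V_+$. Let $h:W\to[-\delta,\delta]$ be smooth with $V_\pm=h^{-1}(\pm\delta)$. Suppose that $h$ has no critical point on the boundary and that $h|_\Sigma$ has no critical point. If $V_-\subset W$ is simple and $V_+\subset W$ is a homotopy equivalence, then some smooth function without critical points on $W$ agrees with $h$ near the boundary.

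The following lemma converts descent directions into simple homotopy equivalences.

**Lemma 1** Let $O$ be a relatively open semialgebraic subset of a polyhedron $P$. Let $a_i$, $b_j$ be finitely many semialgebraic $C^1$ functions and let $h$ be a $C^1$ function. Suppose that

$$Z=\{x\in O\mid a_i(x)\le0,\ b_j(x)\ge0\ \text{ for all } i,j\}$$

is compact. Suppose also that at each point of $Z$ some feasible direction decreases $h$ and all those $a_i$ and $b_j$ which vanish at that point. Then the inclusion of $Z_0=\{x\in Z\mid b_j(x)=0\text{ for some }j\}$ in $Z$ is simple.

**Proof** If $y\in P$ and $y-x$ is such a direction at $x$, then $y-x'$ is such a direction at every $x'\in Z$ near $x$. A partition of unity therefore gives a smooth Lipschitz map $y(\cdot)$ of the whole space into $P$ such that $y(x)-x$ is such a direction at each $x\in Z$. Solutions of $\dot x=y(x)-x$ which start in $P$ remain in $P$, because

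$$x(s)=\exp(-s)\,x(0)+\int_0^s\exp(\sigma-s)\,y(x(\sigma))\,d\sigma .$$

A solution starting in $Z$ remains in $Z$ until it meets $Z_0$. This happens within a bounded time, since $h$ decreases at a uniform rate on $Z$. The function $\min_j b_j$ is positive before that time and negative just after it, so the time depends continuously on the starting point. We obtain a retraction of $Z$ onto $Z_0$. Each of its fibers is a point or a compact arc of a trajectory. Theorem 1(b) and (a) now apply. □

**Lemma 2** Let $\varphi$ and $r$ be semialgebraic $C^1$ functions vanishing on a compact subset $C$ of a polyhedron $P$. Let $E\subset P$ be a semialgebraic set on which $r>0$. At each $x\in E$ sufficiently near $C$ there is a vector $v$ such that $v$ and $-v$ are feasible and

$$\nabla r(x)^Tv<0,\qquad \operatorname{sign}\nabla\varphi(x)^Tv=-\operatorname{sign}\varphi(x).$$

**Proof** The points of $E$ without such a $v$ form a semialgebraic set. If it accumulates at $C$, the curve selection lemma gives a semialgebraic arc $\gamma(s)$, $s>0$, in this set with a limit $\gamma(0)\in C$. For small $s>0$ the arc is $C^1$ and lies in the relative interior of one face of $P$. The derivatives of $r\circ\gamma$ and $\varphi\circ\gamma$ have constant signs there. These are the signs of the functions themselves, which vanish at $s=0$. Thus $v=-\gamma'(s)$ has the required properties, a contradiction. □

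We need the inclusion (4) for functions other than $f$. Let $\varphi$ be a semialgebraic $C^1$ function, and let $C$ be a compact set of its stationary points on a polyhedron $P$, with $\varphi=c$ on $C$. Let $U$ be a compact semialgebraic neighborhood of $C$ in $P$ containing no other stationary point. A *gauge* is a semialgebraic $C^1$ function $r$ which vanishes on $C$ and is positive on the rest of $U\cap\{\varphi\le c\}$. Put

$$X(t,\delta)=\{x\in U\mid r(x)\le t,\ \varphi(x)\le c+\delta\}.$$

These sets decrease to $C$ as $t,\delta\downarrow0$. They eventually lie in the interior of $U$ relative to $P$, so the choice of $U$ is immaterial. For $0<\delta\ll t\ll1$ we have:

$$\begin{array}{c}\text{at each } x\in U \text{ with } r(x)=t \text{ and } |\varphi(x)-c|\le\delta,\\ \text{some feasible direction decreases both } \varphi \text{ and } r.\end{array} \tag{6}$$

Indeed, where $\varphi=c$ we apply Lemma 2 to $\varphi-c$ and add to $v$ a small feasible direction decreasing $\varphi$. Compactness extends the conclusion to small $\delta$.

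**Lemma 3** Whether (4) is simple, and whether it is a homotopy equivalence, does not depend on the gauge.

**Proof** Take $c=0$. Let $r$ and $r'$ be gauges with sets $X$ and $X'$, and let (4) be simple for $r$. Fix a small $t'$. Then take $t$, and after it $\delta$, so small that $r'<t'$ on $X(t,\delta)$ and that (6) holds for both gauges. The set

$$Z=\{x\in U\mid |\varphi|\le\delta,\ r'\le t',\ r\ge t\}$$

contains no stationary point, and no point at which both $r=t$ and $r'=t'$. So Lemma 1 applies with $h=\varphi$, $a=(\varphi-\delta,\ r'-t')$ and $b=(\varphi+\delta,\ r-t)$.

Let $Y=X'(t',-\delta)\cup X(t,\delta)$. Then $Z\cap Y=Z_0$ and $Z\cup Y=X'(t',\delta)$, so $Y\subset X'(t',\delta)$ is simple by Theorem 1(a). Since $X(t,\delta)\cap X'(t',-\delta)=X(t,-\delta)$, the inclusion $X'(t',-\delta)\subset Y$ is simple too. Hence (4) is simple for $r'$. The argument for homotopy equivalences is the same. □

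For the principal result we put $m=n+5$ and append to (1) the $m$ uncoupled conditions $u-e\ge0$, $u\ge0$, $u^T(u-e)=0$, whose only solution is $u=e$. Perturbing the enlarged problem by the gradient of a function $g$ of $w=(x,u)$ gives

$$w\ge0,\quad \hat Mw+\hat q+\nabla g(w)\ge0,\quad w^T(\hat Mw+\hat q+\nabla g(w))=0, \tag{7}$$

where $\hat M=\begin{pmatrix}M&0\\0&I_m\end{pmatrix}$ and $\hat q=\begin{pmatrix}q\\-e\end{pmatrix}$.

**Theorem 2** For any symmetric $n\times n$ matrix $M$ and any $q$ in $R^n$ the following are equivalent.

(i) The solution set $\bar S(M,q)$ has a bounded essential component.

(ii) There exist $\varepsilon,\alpha>0$ with the following property. Let $k\ge0$, let $K\subset R^k$ be a polytope, and let $g(x,u)$ be a $C^1$ function with $\|\nabla_xg(x,u)\|\le\varepsilon$ for $\|x\|\le\alpha$, $u\in K$. Then $f(x)+g(x,u)$ has a stationary point on $R^n_+\times K$ with $\|x\|\le\alpha$.

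(iii) There exist $\varepsilon,\alpha>0$ such that (7) has a solution with $\|w\|\le\alpha$ for each polynomial $g$ satisfying $\|\nabla g(w)\|\le\varepsilon$ for $\|w\|\le\alpha$.

(iv) There exists an $\varepsilon>0$ such that (7) is solvable for each $C^1$ function $g$ satisfying $\|\nabla g\|\le\varepsilon$ everywhere.

**Proof** (i) ⇒ (ii): Let $C$ be bounded and essential. Choose $t$ and $\delta$ such that (6) holds, $X(t,\delta)$ contains no solution outside $C$, and (4) is not simple. Let

$$Z=\{x\ge0\mid r\le t,\ |f-c|\le\delta\},\qquad Z_0=Z\cap X(t,-\delta).$$

At each point of $Z$ where $r=t$ or $|f-c|=\delta$, some feasible unit direction $v$ decreases $f$, and also decreases $r$ if $r=t$. By compactness these directions can be chosen with $\nabla f^Tv<-\varepsilon$ for a fixed $\varepsilon>0$. Let $\alpha$ exceed $\|x\|$ on $Z$.

Suppose that $g$ is as in (ii) and that $f+g$ has no stationary point in $Z\times K$. Apply Lemma 1 on $R^n_+\times K$ with $h=f+g$, $a=(r-t,\ f-c-\delta)$ and $b=f-c+\delta$. Over the points just considered we use the direction $(v,0)$. At all other points any feasible direction decreasing $h$ will do. Thus $Z_0\times K\subset Z\times K$ is simple. By Theorem 1(b) and (a) so is $Z_0\subset Z$, and hence so is (4). This is a contradiction.

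(ii) ⇒ (iii): We may assume $\varepsilon<1$. Apply (ii) with $K=[0,2]^m$ to the function $\frac12\|u-e\|^2+g(x,u)$, where $\|\nabla g\|\le\varepsilon$ on the ball of radius $\alpha+2\sqrt m$. The derivative with respect to $u_j$ is positive where $u_j=2$. So the stationary point has $u<2e$, and it solves (7) within that ball.

(iii) ⇒ (iv): Let $\|\nabla g\|\le\varepsilon/2$. Approximate $g$ by polynomials in the $C^1$ norm on the ball $\|w\|\le\alpha$. Any accumulation point of the solutions given by (iii) solves (7) for $g$.

(iv) ⇒ (i): Suppose that every bounded component is inessential. We construct, in six steps, functions $g$ with arbitrarily small gradient for which (7) has no solution.

*Step 1. Removal of the constraints.* Identify $R^n$ with $R^n\times\{0\}\subset R^m$, and let $\rho=\|M\|+1$. Define

$$\Phi(x,z)=f(x)+\tfrac\rho2\|z-x\|^2,\qquad F(z)=\min_{x\in R^n_+}\Phi(x,z),\qquad z\in R^m .$$

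This is a Moreau envelope [21]. Since $\Phi$ is strongly convex in $x$, the minimizer $p(z)$ is unique, continuous and piecewise affine, and $\nabla F(z)=\rho(z-p(z))$. Thus $R^m$ is a finite union of polyhedra, called pieces, on each of which $\nabla F$ is affine, and $\nabla F$ has a Lipschitz constant $L$. The critical set of $F$ is $\bar S(M,q)$, and $F=f$ there. For $z=(z',z'')\in R^n\times R^5$ we have

$$F(z',z'')=F(z',0)+\tfrac\rho2\|z''\|^2. \tag{8}$$

We shall find, for each $\eta>0$, a $C^1$ function $H$ on $R^m$ which has no critical point and satisfies $\|\nabla H-\nabla F\|\le\eta$ everywhere. Disjoint polyhedra are a positive distance apart, and hence so are distinct components. We may therefore treat one component $C$ at a time, provided that we change $F$ only within a small distance of $C$. Subtracting a constant, we assume that $F=0$ on $C$.

*Step 2. A uniform tube around $C$.* Let $P_1,\dots,P_N$ be the pieces which meet $C$. The other pieces are at a positive distance from $C$. Put

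$$C_j=P_j\cap C=\{z\in P_j\mid\nabla F(z)=0\}.$$

Integration along a segment gives

$$\nabla F(z)^T(z-\bar z)=2F(z)\qquad\text{for } z\in P_j,\ \bar z\in C_j. \tag{9}$$

Hoffman's error bound [12] gives $\kappa\ge1$ and $\sigma_0\in(0,1]$ with two properties.

- (H1) If $z\in P_j$, then $\operatorname{dist}(z,C_j)\le\kappa\|\nabla F(z)\|$.
- (H2) If $z$ is within $\sigma\le\sigma_0$ of each member of a subfamily of the sets $P_j$, $C_j$, then that subfamily has a common point within $\kappa\sigma$ of $z$.

Let $d_j=\operatorname{dist}(z,C_j)$ and $d=\min_jd_j$. From now on let $r(z)=\prod_j d_j^2/(1+d_j^2)$. This function is semialgebraic and $C^1$, and off $C$ it satisfies

$$\Big(\frac{d^2}{1+d^2}\Big)^N\le r\le d^2,\qquad \frac{\nabla r}{r}=\sum_j\frac{2\nabla d_j}{d_j(1+d_j^2)},\qquad \|\nabla r\|\le\frac{2Nr}{d}. \tag{10}$$

Hence for small $t$ the tube $T=\{r\le4t\}$ lies within any prescribed distance of $C$. We claim that for small $t$ each $z\in T\setminus C$ has a vector $v$ with

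$$\nabla r(z)^Tv<0,\qquad \nabla F(z)^Tv=-2F(z). \tag{11}$$

Let $\Lambda=4N\kappa$. For one of the numbers $\sigma=\Lambda^id$, $0\le i\le N$, no $d_j$ lies in $(\sigma,\Lambda\sigma]$. If $t$ is small, then $\sigma\le\sigma_0$. Let $z\in P_l$. By (H2) some $\bar z\in P_l$ with $\|z-\bar z\|\le\kappa\sigma$ belongs to every $C_j$ with $d_j\le\sigma$. There is at least one such $j$, so $\bar z\in C_l$.

For each such $j$, convexity gives $\nabla d_j^T(z-\bar z)\ge d_j$. Its term in $\nabla r^T(z-\bar z)/r$ is therefore at least $1$. Every other term is at least $-2\kappa/\Lambda=-1/(2N)$. Together with (9), this shows that $v=\bar z-z$ satisfies (11).

In Steps 3 and 4 we construct, for every small $t$, a $C^1$ function $h$ such that

$$h=F \text{ where } r\ge2t,\qquad \nabla h \text{ is bounded and nowhere zero on } T. \tag{12}$$

*Step 3. The function $h$ when $C$ is bounded.* The stationary points of $\Phi$ on $R^n_+\times R^m$ are the points $(x,x)$ with $x\in\bar S(M,q)$. Both $r(x)$ and $r(z)$ are gauges for $\Phi$ at $\{(x,x)\mid x\in C\}$, because $\Phi(x,z)\le0$ forces $x=z$ whenever $x$ or $z$ lies in $C$.

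The sets $\{r(x)\le t,\ \Phi\le\pm\delta\}$ project onto the sets $X(t,\pm\delta)$ of $f$, with balls as fibers. The sets $\{r(z)\le t,\ \Phi\le\pm\delta\}$ project onto

$$X_\pm=\{z\in R^m\mid r\le t,\ F\le\pm\delta\}$$

with compact convex fibers. Since $C$ is inessential, Lemma 3 and Theorem 1(a),(b) show that $X_-\subset X_+$ is simple for $0<\delta\ll t\ll1$. Put

$$W=\{r\le t,\ |F|\le\delta\},\qquad V_\pm=W\cap\{F=\pm\delta\},\qquad \Sigma=W\cap\{r=t\}.$$

By (11), Lemma 1 applies to $Z=X_-$, with $a=r-t$ and with $-F-\delta$ serving both as $b$ and as the function to be decreased. So $V_-\subset X_-$ is simple. Theorem 1(a) shows first that $W\subset X_+$ is simple, and then that $V_-\subset W$ is simple.

We next smooth the data. The gradient of $F$ is nonzero on $T\setminus C$. By (11), $\nabla r$ and $\nabla F$ are independent where $r=t$ and $F=0$, and hence on $\Sigma$ for small $\delta$. Thus the map $(r,F)$ is transverse to the edges and corners of $(-\infty,t]\times[-\delta,\delta]$. Consequently a $C^1$-small change of this map on the compact set $T$ does not alter the homeomorphism type of $(W,V_-)$. Replace $r$ by a close smooth function. Using (8), replace $F$ by a close function

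$$\tilde F=F_1(z')+\tfrac\rho2\|z''\|^2,$$

where $F_1$ is a Morse function. Denote the resulting subsets of $T$ by $\tilde W,\tilde V_\pm,\tilde\Sigma$. Then $\tilde W\subset\{r<3t/2\}$, all critical points of $\tilde F$ in $T$ are interior to $\tilde W$, and $\tilde V_-\subset\tilde W$ is simple.

The critical points of $\tilde F$ have index at most $n$. So $\tilde W$ is built on $\tilde V_+$ with handles of index at least five, and $\tilde V_+\subset\tilde W$ induces bijections on components and on fundamental groups. For a component with fundamental group $\pi$, Poincaré–Lefschetz duality gives

$$H_i(\tilde W,\tilde V_+;\mathbb Z\pi)\cong H^{m-i}(\tilde W,\tilde V_-\cup\tilde\Sigma;\mathbb Z\pi)=0,$$

since $\tilde\Sigma$ is a collar on the boundary of $\tilde V_-$. By Whitehead's theorem, $\tilde V_+\subset\tilde W$ is a homotopy equivalence.

As $m\ge6$, Theorem 1(d) lets us change $\tilde F$ inside $\tilde W$ to a function $\hat F$ with no critical point in $T$. Let $\chi$ be a smooth cutoff function, fixed before the approximations, which equals $1$ on $\{r\le3t/2\}$ and is supported in $\{r<2t\}$. If $\tilde F$ is close enough to $F$, then $h=F+\chi(\hat F-F)$ satisfies (12).

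*Step 4. The function $h$ when $C$ is unbounded.* Take $0<\sigma\le\sigma_0$ with $2\sigma^2<t$, and let $O=\{d<\sigma\}$. This is a connected open set. Let $\chi$ be a smooth cutoff function with bounded gradient, equal to $1$ on $O$ and to $0$ where $d\ge2\sigma$. Put

$$\tau(z)=(1+\|z\|^2)^{-1/2},\qquad h_1=F+\mu\chi\tau .$$

By (H1), $\|\nabla F\|\ge\sigma/\kappa$ on $T\setminus O$. So $h_1$ has no critical point there if $\mu>0$ is small.

Fix points $c^j\in C_j$. For $z\in O\cap P_j$, (H2) gives $\bar z\in C_j$ within $\kappa\sigma$ of $z$. By (9), $\nabla F(z)^T(\bar z-c^j)=0$. Hence

$$\nabla h_1(z)^T(\bar z-c^j)=-\mu\tau^3z^T(\bar z-c^j)<0\qquad\text{if }\|z\|>\kappa\sigma+\|c^j\|.$$

The critical points of $h_1$ in $T$ therefore form a compact subset of $O$. Near this set we replace $h_1$ by a close Morse approximation, joined to $h_1$ by a cutoff function. The result $h_2$ equals $h_1$ outside a compact subset of $O$. It has finitely many critical points in $T$, all in $O$.

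We now move these points to infinity. The set $C$ contains a ray $z^0+s\nu$, $s\ge0$, with $\|\nu\|=1$. If a piece contains a tail of this ray, then $\nabla F^T\nu=0$ on that piece by (9). Every other piece is at a positive distance from some tail. After moving $z^0$ along the ray we thus find a cylinder

$$\{z^0+y+s\nu\mid y^T\nu=0,\ \|y\|<\sigma',\ s>1\}\subset O$$

on which $F$ is independent of $s$ and $h_2=F+\mu\tau$. In the coordinates $y$ and $\zeta=1/s$,

$$\tau=\zeta\big(\zeta^2+\|\zeta(z^0+y)+\nu\|^2\big)^{-1/2}.$$

This expression is smooth across $\zeta=0$, where its derivative with respect to $\zeta$ is $1$. Attach to $O$ a short collar $\{\|y\|<\sigma',\ -\zeta_0<\zeta\le0\}$. We obtain a connected manifold $O'$, to which $h_2$ extends as a $C^1$ function with no new critical points.

The compactly supported diffeomorphisms of a connected manifold of dimension at least two act transitively on finite sets of a given size. So one of them, $\psi$, carries all critical points of $h_2$ in $O'$ into $\{\zeta<0\}$. Define $h=h_2\circ\psi^{-1}$ on $O$ and $h=h_2$ elsewhere in $R^m$.

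The part of the support of $\psi$ which lies in $O$ is closed in $R^m$, so $h$ is $C^1$. It has no critical point in $T$. Far out in the cylinder, on the support of $\psi$, its derivatives with respect to $(y,\zeta)$ are bounded by compactness, and $|d\zeta/ds|\le1$. The rest of that support in $O$ is relatively compact in $O$, and $\nabla h_2$ is bounded on $T$. Hence (12) holds.

*Step 5. Making the change small.* Let $0<\theta<1$. Let $\lambda$ be a smooth function equal to $\theta$ on $(-\infty,2t]$ and to $1$ on $[4t,\infty)$, with $0\le\lambda'\le1/t$. Put $H=\lambda(r)h$. Then $H=F$ outside $T$.

Where $r\le2t$ we have $\nabla H=\theta\nabla h\ne0$ and

$$\|\nabla H-\nabla F\|\le\theta\sup_T\|\nabla h\|+Ld.$$

Where $2t\le r\le4t$ we have $\nabla H=\lambda\nabla F+\lambda'F\nabla r$. If $F=0$ this is $\lambda\nabla F\neq0$. If $F\ne0$, then (11) gives

$$\nabla H^Tv=F\,(-2\lambda+\lambda'\nabla r^Tv)\ne0.$$

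In this region (10), together with $\|\nabla F\|\le Ld$ and $|F|\le Ld^2/2$, gives $\|\nabla H-\nabla F\|\le(1+4N)Ld$. Choosing first $t$ and then $\theta$ small makes both bounds at most $\eta$. Doing this for every component produces the function $H$ required in Step 1.

*Step 6. Return to (7).* Let $\eta<1$ and $\gamma=H-F$, and put

$$g(x,u)=\gamma(z),\qquad z=x+(u-e)/\sqrt\rho .$$

Then $\|\nabla g\|\le2\eta$. Suppose that $(x,u)$ solves (7). From $u-e+\nabla\gamma(z)/\sqrt\rho\ge0$ we get $u>0$. Complementarity then gives $\rho(z-x)+\nabla\gamma(z)=0$. The conditions on $x$ now say that $x$ is stationary for the convex function $\Phi(\cdot,z)$ on $R^n_+$, so $x=p(z)$. Hence

$$\nabla H(z)=\rho(z-x)+\nabla\gamma(z)=0,$$

which is impossible. Since $\eta$ is arbitrarily small, (iv) fails. □

Taking $k=0$ and a quadratic $g$ in (ii), we see that (i) guarantees a solution in a fixed ball for all symmetric data near $(M,q)$. The following corollary connects Theorem 2 with the characterizations of [15].

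**Corollary 1** Let $M$ be symmetric and copositive plus. Statements (i) to (iv) of Theorem 2 hold if and only if $\bar S(M,q)$ is nonempty and bounded.

**Proof** If $\bar S(M,q)$ is unbounded, every solution lies on a ray of solutions [15, Remark 2]. So there is no bounded component in this case, nor when $\bar S(M,q)$ is empty.

If $\bar S(M,q)$ is nonempty and bounded, no nonzero $v\ge0$ satisfies $Mv=0$ and $q^Tv\le0$ [15, Theorem 2(x)]. A limiting direction of an unbounded sublevel set of $f$ on $R^n_+$ would be such a $v$. Hence $f$ attains its minimum on $R^n_+$. For a component containing a minimizer, $X(t,-\delta)$ is empty, so that component is essential. □

The next theorem shows that the full simple homotopy condition is needed, even for matrices with very small integer entries.

**Theorem 3** Let $\Gamma$ be a subcomplex of a nonempty finite connected simplicial complex $\Delta$. There exist a symmetric matrix $M$ with entries in $\{-1,0,1,2\}$ and an integer vector $q$ with the following properties.

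(i) $\bar S(M,q)$ has exactly one bounded component, and it is homeomorphic to $\Delta$.

(ii) For this component, (4) is a homotopy equivalence if and only if $\Gamma\subset\Delta$ is one, and (4) is simple if and only if $\Gamma\subset\Delta$ is simple.

**Proof** After a barycentric subdivision, a set of vertices spans a simplex of $\Delta$ whenever its members are pairwise adjacent, and a simplex lies in $\Gamma$ whenever its vertices do. Let the vertices be $1,\dots,k$. Put $A_{ij}=1$ if $i\ne j$ are not adjacent, and $A_{ij}=0$ otherwise. Put $\ell_i=0$ if $i$ is a vertex of $\Gamma$, and $\ell_i=1$ otherwise. We may identify

$$\Delta=\{x\in R^k_+\mid e^Tx=k+2,\ x^TAx=0\},\qquad \Gamma=\{x\in\Delta\mid\ell^Tx=0\}.$$

With three further scalar variables $y,z,w\ge0$, define

$$f=f_0+y\,\ell^Tx-\tfrac12y^2,\qquad f_0=\tfrac12x^TAx+\tfrac12(e^Tx-z-k-1)^2+\tfrac12(z-1)^2+zw .$$

Up to a constant, $f$ has the form (2) with data as stated.

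(i): A solution with $z=0$ remains a solution when $w$ is increased, so it lies in an unbounded component.

Consider a solution with $z>0$. Complementarity gives $w=0$, $e^Tx=k+2z$, and either $y=0$ or $y=\ell^Tx$. Accordingly let $B=A$ or $B=A+\ell\ell^T$. Then $(Bx)_j=1-z$ whenever $x_j>0$. Some $x_i$ exceeds $1$. If $(Bx)_i>0$, then $B_{ij}\ge1$ for some $j$ with $x_j>0$. This gives $1-z=(Bx)_j\ge x_i>1$, which is impossible. Hence $z=1$ and $x^TBx=0$, so $x\in\Delta$ and $y=0$. Conversely all such points are solutions. The only bounded component is therefore

$$C=\{x\in\Delta,\ y=0,\ z=1,\ w=0\},$$

and $f=0$ on it. We regard $\Gamma$ as a subset of $C$.

(ii): On the orthant $f_0\ge0$, and the conditions $y=0$, $f\le0$ define $C$. Thus $y$ is a gauge, and by Lemma 3 we may use the sets $X(t,\delta)=\{y\le t,\ f\le\delta\}$ in the orthant. They are compact for small $t$ and $\delta$. Solving the inequality $f\le0$ for $y$ gives

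$$X(t,0)=C\cup E,\qquad E=\Big\{\ell^Tx+\sqrt{(\ell^Tx)^2+2f_0}\le y\le t\Big\},\qquad C\cap E=\Gamma .$$

Theorem 1(c), applied to $y$, shows that $\Gamma\subset E$ is simple for small $t$. Hence $C\subset X(t,0)$ is simple. Applied to $f$, it shows that $X(t,0)\subset X(t,\delta)$ is simple for small $\delta$. By Theorem 1(a), $E\subset X(t,\delta)$ is simple, or a homotopy equivalence, exactly when $\Gamma\subset C$ is. It remains to show that $X(t,-\delta)\subset E$ is simple.

The function $f$ is concave in $y$ and nonnegative at $y=0$. Each of these two sets therefore meets a line parallel to the $y$-axis either not at all or in an interval ending at $y=t$. By Theorem 1(b) it suffices to treat their slices at $y=t$, which are $\{f\le-\delta\}\subset\{f\le0\}$.

At a point with $y=t$ and $f=0$, some feasible direction decreases $f$. Adding a suitable multiple of the vector of Lemma 2 makes its $y$-component zero without changing the derivative of $f$. By compactness such directions exist wherever $y=t$ and $-\delta\le f\le0$. Lemma 1 in the slice, with $h=a=f$ and $b=f+\delta$, and Theorem 1(a) complete the proof. □

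The following example shows that "simple" cannot be deleted from the definition of an inessential component.

**Example 1** Let $\Gamma$ be a finite connected complex whose fundamental group is cyclic of order five, with generator $s$. In the integral group ring

$$(s+s^4-1)(s^2+s^3-1)=1,$$

and the unit $s+s^4-1$ represents a nonzero element of the Whitehead group [16,4]. Attach a 3-cell to $\Gamma\vee S^2$ along this multiple of the class of $S^2$, and triangulate to obtain $\Delta$. Then $\Gamma\subset\Delta$ is a homotopy equivalence which is not simple. The problem given by Theorem 3 therefore satisfies (i) to (iv) of Theorem 2.

Nevertheless (4) is a homotopy equivalence at its only bounded component. All critical groups vanish there, with any local coefficients, and so does their Euler characteristic, which is the index of degree theory. The problem built from the pair $\Delta\subset\Delta$ has the same bounded component and a homotopy equivalent pair (4), but it satisfies none of (i) to (iv).

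The following example shows that the auxiliary variables in Theorem 2 cannot be omitted.

**Example 2**

$$M=\begin{pmatrix}-1&2&1\\2&-1&1\\1&1&0\end{pmatrix},\qquad q=0 .$$

Matrices of this type are familiar from the theory of $Q$-matrices. The solution set is the ray $x_1=x_2=0$, $x_3\ge0$, so (i) to (iv) fail. However, the complementarity problem in the three original variables for $Mx+b(x)$ is solvable whenever $b$ is continuous and $\|b(x)\|\le\varepsilon$ for $\|x\|\le2$, with $\varepsilon$ small.

To see this, consider the variational inequality for this map on $R^2_+\times[0,1]$. Its solutions with $x_1+x_2\le1$ have $x_1+x_2=O(\varepsilon)$. This follows from the third row if $x_3>0$, and from the nonzero principal minors of the leading $2\times2$ block if $x_3=0$. Their total index is thus independent of $b$. When $b$ is a small positive multiple of $e$ there are three solutions, with indices $1,-1,-1$, so the total is $-1$.

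The only possible solution in this region with $x_3=1$ is $(0,0,1)$. If it occurs and fails to solve the complementarity problem, then $b_3<0$ there and it is isolated with index $1$. Another solution must then exist, and it has $x_3<1$.

**Remark 1** By Theorem 1(c), $X(t,\delta)$ is homotopy equivalent to $C$, so the torsion of (4), when defined, lies in the Whitehead group of $\pi_1(C)$. This group vanishes when $\pi_1(C)$ is trivial, free or free abelian [16]. For such components, "simple homotopy equivalence" may be replaced by "homotopy equivalence".

**Remark 2** The proof of Theorem 2 uses only the fact that the constraint set for $x$ is a polyhedron. With (7) read as a stationarity condition, the theorem therefore holds for the stationary points of any quadratic function on any nonempty polyhedron in $R^n$.
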